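# Convex but Intractable: A Sharp Complexity Threshold for Lyapunov Functions of Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) can be analyzed as a switched system by using linear programs (LPs) and semidefinite programs (SDPs) to search for a common Lyapunov function. With $n$ states and $l$ actions, these programs have one constraint for each of $l^n$ policies. We ask whether they can be solved efficiently. The LPs can, but the SDP has a sharp threshold in the discount factor $\gamma$. It is always feasible for $\gamma<1/\sqrt l$, and its feasibility is coNP-hard for every fixed $l\ge2$ and $\gamma>1/\sqrt l$. For polynomial Lyapunov functions of even degree $p$, the threshold is $l^{-1/p}$. Moreover, the best rate certified by a quadratic function is always within a factor $\sqrt l$ of $\gamma$, yet for large $l$ it is NP-hard to approximate within $l^{1/2-\epsilon}$. It is even NP-hard to tell whether a quadratic function certifies the exact rate $\gamma$, or no polynomial of a prescribed degree certifies stability at all.

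## I. Introduction

Control theory has become a regular source of convergence proofs for reinforcement learning. Much of its appeal is computational: once an algorithm is written as a dynamical system, the search for a Lyapunov function can be handed to a convex solver. Guo and Hu [1] developed this approach for value-based methods on Markov decision processes (MDPs). They modeled value iteration (VI) as a switched positive system and listed LP and SDP conditions for a common Lyapunov function (CLF). They solved one LP in closed form, and remarked that a solution of the SDP seems hard to construct.

Later work has produced other certificates. Lee [2] builds piecewise quadratic Lyapunov functions for Q-value iteration from products of the switching matrices. Soft Bellman operators are known to contract in weighted $\ell_p$ norms for large $p$ [3], and locally in an occupancy-weighted $\ell_2$ norm [4]. For general switched systems, the relations between copositive, quadratic and polynomial CLFs have been studied in [5]–[7]. None of these results says whether the SDP for VI can be solved efficiently. Convexity does not settle this, because the SDP has one matrix inequality for each policy.

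In this paper, we show that the SDP passes directly from trivial to intractable at $\gamma=1/\sqrt l$, where $l$ is the number of actions. We prove the corresponding result for every polynomial degree, and we determine the exponent of the best approximation factor achievable in polynomial time, assuming P $\neq$ NP. We also show that it is coNP-hard to decide whether the Bellman optimality operator is a contraction in some inner-product norm.

The closest hardness results that we know concern norm bounds and stability of interval matrices [8], and the joint spectral radius [9]. In those problems either the norm is given or stability itself is hard to decide. Here the system is stable, its joint spectral radius is exactly $\gamma$, and a reduction must rule out every candidate Lyapunov function. Our approximation result also contrasts with the matrix cube theorem [10]. That theorem gives a tractable test for quadratic stability of continuous-time interval systems that loses only a factor $\pi/2$ in the size of the uncertainty. For VI, no constant factor in the rate is possible.

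## II. Preliminaries and Problem Formulation

### A. Notation

The all-ones vector is $\mathbf 1$. Inequalities and powers of vectors are entrywise, and $\succ,\succeq$ refer to the semidefinite order. Throughout, $p\ge2$ is an even integer and logarithms are natural. A polynomial $V$ is positive definite if $V(0)=0$ and $V(x)>0$ for $x\ne0$.

We say that it is NP-hard to distinguish (i) from (ii) if a polynomial-time map sends satisfiable formulas to instances of type (i) and unsatisfiable formulas to instances of type (ii).

### B. Value Iteration as a Switched System

Consider an MDP with $n$ states, actions $\mathcal A=\{1,\dots,l\}$, transition kernel $P$, reward $R$ and discount factor $\gamma\in(0,1)$. VI is the recursion $J_{k+1}=T(J_k)$, where
$$T(J)(s)=\max_{a\in\mathcal A}\Big(R(s,a)+\gamma\sum_{s'}P((s,a),s')J(s')\Big).$$
For a deterministic policy $m$, let $P_m$ be its transition matrix and let $A_m=\gamma P_m$. The map $T$ is continuous and piecewise affine, and its linear parts are among the $l^n$ matrices $A_m$.

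### C. Convex Programs and Common Lyapunov Functions

The following conditions appear in [1, Section III-B]. Each is imposed for all $m$:
$$\xi>0,\qquad A_m\xi<\xi, \tag{1}$$
$$\nu>0,\qquad \nu^{\mathsf T}A_m<\nu^{\mathsf T}, \tag{2}$$
$$G\succ0,\qquad A_m^{\mathsf T}GA_m\prec G, \tag{3}$$
$$G\succ0,\qquad A_m^{\mathsf T}GA_m\preceq\gamma^2G. \tag{4}$$
The first three certify stability. The last certifies the rate $\gamma$, and its feasibility does not depend on $\gamma$.

A *CLF of degree at most $p$* is a positive definite polynomial $V$ of degree at most $p$ such that $V(A_mx)<V(x)$ for all $m$ and all $x\neq0$. We do not require homogeneity or convexity. For $p=2$, such a function is the same thing as a solution of (3).

The best rate obtainable from quadratic functions is $\gamma\kappa(P)$, where
$$\kappa(P)=\inf\{\kappa>0:\ \exists\, G\succ0\text{ with }P_m^{\mathsf T}GP_m\preceq\kappa^2G\text{ for all }m\}.$$
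Since $P_m\mathbf 1=\mathbf 1$, we have $\kappa(P)\ge1$. Condition (3) is feasible if and only if $\gamma\kappa(P)<1$.

### D. Main Objective: The Cost of Deciding Feasibility

We want to know how hard it is to decide whether these certificates exist. The input is the kernel $P$, given as an explicit table of rational numbers. In the hardness results, $l$, $p$ and $\gamma$ are fixed constants. Table I summarizes the answers.

**Table I. Complexity of the convex programs for VI**

| Lyapunov function | Program | Always feasible if | Deciding feasibility |
|---|---|---|---|
| $\ell_\infty$-type | LP (1) | $\gamma<1$ | trivial [1] |
| Linear copositive | LP (2) | $l\gamma<1$ | polynomial time |
| Quadratic | SDP (3) | $l\gamma^2<1$ | coNP-hard if $l\gamma^2>1$ |
| Degree at most $p$ | Section II-C | $l\gamma^p<1$ | coNP-hard if $l\gamma^p>1$ |
| Quadratic, rate $\gamma$ | SDP (4) | – | coNP-hard if $l\ge2$ |

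## III. Complexity Analysis of the Convex Programs

### A. LPs and Lyapunov Functions Below the Threshold

Condition (1) is solved by $\xi=\mathbf 1$ [1]. The other easy cases follow from the entrywise maximum
$$\bar P(s,s')=\max_aP((s,a),s'),$$
a standard device for nonnegative matrix families [6]. The weights below are discounted occupancies of $\bar P$, as in the usual argument for a single policy (see [4]).

**Proposition 1.** *Condition (2) is equivalent to $\nu>0$, $\gamma\nu^{\mathsf T}\bar P<\nu^{\mathsf T}$, and it is feasible if $l\gamma<1$. If $l\gamma^p<1$, then*
$$V(x)=\nu^{\mathsf T}x^p,\qquad \nu^{\mathsf T}=\mathbf 1^{\mathsf T}(I-\gamma^p\bar P)^{-1},$$
*is a CLF. In particular, $1\le\kappa(P)\le\sqrt l$.*

*Proof.* For each column $s'$, a single policy attains $\bar P(s,s')$ for all $s$. This proves the equivalence.

The row sums of $\bar P$ are at most $l$. So if $l\gamma^p<1$, the Neumann series converges, $\nu\ge\mathbf 1$, and $\gamma^p\nu^{\mathsf T}\bar P=\nu^{\mathsf T}-\mathbf 1^{\mathsf T}$. The same formula with exponent $1$ solves (2) when $l\gamma<1$. By Jensen's inequality,
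$$V(A_mx)\le\gamma^p\nu^{\mathsf T}P_mx^p\le\gamma^p\nu^{\mathsf T}\bar Px^p=V(x)-\mathbf 1^{\mathsf T}x^p.$$
Taking $p=2$ and $\gamma\uparrow1/\sqrt l$ bounds $\kappa(P)$. ∎

### B. Lyapunov Functions for a Layered MDP

Both reductions use one construction. In this subsection we also allow $\gamma=1$, and we study the inequality
$$V(\gamma P_mx)\le V(x)\quad\text{for all }m\text{ and }x. \tag{5}$$

A *stage* consists of the following data:

- a finite set $\mathcal U$ of contexts, with a distribution $\alpha$;
- a finite set $\mathcal O$ of outputs, with a strictly positive reference distribution $\nu$;
- a distribution $K(\cdot|u,a)$ on $\mathcal O$ for each context $u$ and action $a$.

A *rule* $f:\mathcal U\to\mathcal A$ produces the output distribution $\mu_f=\sum_u\alpha(u)K(\cdot|u,f(u))$. The *gain* of the stage is
$$\Gamma=\max_f\Big(\sum_o\nu(o)\big(\mu_f(o)/\nu(o)\big)^{p/(p-1)}\Big)^{p-1}.$$
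By Hölder's inequality, every rule $f$ and every $z\in\mathbb R^{\mathcal O}$ satisfy
$$\Big(\sum_o\mu_f(o)z(o)\Big)^p\le\Gamma\sum_o\nu(o)z(o)^p. \tag{6}$$

Given stages $1,\dots,k$ and a rational $\theta\in(0,1)$, we define an MDP with an absorbing state $\bot$ and layers $0,\dots,k+1$. Layer $0$ is a single state, called the root. For $1\le j\le k+1$, layer $j$ consists of the pairs $(h,u)$ with $h\in\mathcal O_1\times\dots\times\mathcal O_{j-1}$ and $u\in\mathcal U_j$. Here $\mathcal U_{k+1}$ is a single point, so layer $k+1$ is identified with $\mathcal O_1\times\dots\times\mathcal O_k$.

From every layer, the state moves to $\bot$ with probability $1-\theta$. Otherwise it moves as follows.

1. The root moves to the state of layer $1$ with context $u\sim\alpha_1$.
2. For $1\le j\le k$, the state $(h,u)$ moves under action $a$ to $(ho,u')$, where $o\sim K_j(\cdot|u,a)$ and $u'\sim\alpha_{j+1}$ are independent.
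3. A state of layer $k+1$ moves to the root under action $1$, and to $\bot$ under the other actions.

For fixed $k$, this kernel can be written down in time polynomial in the size of the stages. Our first lemma turns small gains into a Lyapunov function.

**Lemma 1.** *Suppose that $(\gamma\theta)^{p(k+2)}\Gamma_1\cdots\Gamma_k<1$. Then (5) holds for a positive definite $V$ that is a sum of $p$-th powers of linear forms. If $\gamma<1$, this $V$ is a CLF.*

*Proof.* Put $y(s)=x(s)-x(\bot)$ for $s\ne\bot$, and let $Q_m$ be $P_m$ with the row and column of $\bot$ deleted. In these coordinates, $P_m$ maps $(y,x(\bot))$ to $(Q_my,x(\bot))$.

Set $F_0(y)=y(\mathrm{root})^p$. For $1\le j\le k+1$, set
$$\bar y_j(h)=\sum_u\alpha_j(u)y(h,u),\qquad F_j(y)=\sum_h(\nu_1\otimes\dots\otimes\nu_{j-1})(h)\,\bar y_j(h)^p.$$
Let $y'=Q_my$. For $1\le j\le k$, we have
$$\bar y'_j(h)=\theta\sum_o\mu_f(o)\,\bar y_{j+1}(ho),$$
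where $f=m(h,\cdot)$ is a rule of stage $j$. Hence (6) gives
$$F_j(\gamma Q_my)\le(\gamma\theta)^p\,\Gamma_jF_{j+1}(y). \tag{7}$$
By transitions 1 and 3, inequality (7) also holds for $j=0$ and $j=k+1$, with $\Gamma_0=\Gamma_{k+1}=1$ and $F_{k+2}=F_0$.

Let $r=(\gamma\theta)^p(\Gamma_1\cdots\Gamma_k)^{1/(k+2)}<1$. Define $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j(\gamma\theta)^p\Gamma_j/r$, so that $\lambda_{k+2}=1$. By (7), the function $F=\sum_{j=0}^{k+1}\lambda_jF_j$ satisfies $F(\gamma Q_my)\le rF(y)$.

It remains to make $F$ definite. Every entry of $Q_my$ is a linear combination of $y(\mathrm{root})$ and the averages $\bar y_j(h)$. Each of these appears in $F$ with a positive weight. So there is $C>0$ with $\|\gamma Q_my\|_p^p\le CF(y)$ for all $m$ and $y$. Define
$$V(x)=F(y)+\tfrac{1-r}{C}\|y\|_p^p+x(\bot)^p.$$
Then $V$ is positive definite, and $V(\gamma P_mx)\le F(y)+\gamma^px(\bot)^p\le V(x)$. The last inequality is strict if $\gamma<1$ and $x\ne0$. ∎

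For the opposite direction, define a *code* to be a list of disjoint sets $B_1,\dots,B_M\subseteq\mathcal O_1\times\dots\times\mathcal O_k$, together with a rule $f_{i,j}$ for each index $i$ and stage $j$. Its *score* is $\sum_ic_i^p$, where
$$c_i=(\mu_{f_{i,1}}\otimes\dots\otimes\mu_{f_{i,k}})(B_i).$$
Gain and score are related as in Arimoto's converse for channel coding [11]. The next lemma shows that a high score excludes every polynomial of degree at most $p$. Its proof adapts the symmetrization argument of Nisan and Szegedy [12].

**Lemma 2.** *If a positive definite polynomial of degree at most $p$ satisfies (5), then every code satisfies*
$$(\gamma\theta)^{p(k+2)}\sum_ic_i^p\le p^2.$$

*Proof.* Let $V$ be the polynomial and put $\beta=\gamma\theta$. Let $z_0$ be the indicator vector of the root, and let $z_i$ be that of $B_i$ in layer $k+1$. Put $v(t)=V(tz_0)$ and fix $t>0$.

For $b\in\{0,1\}^M$, choose a policy that, within layer $k+1$, plays action $1$ exactly on $\bigcup_{b_i=1}B_i$. Its matrix $\gamma P_m$ maps $tz_0$ to $\beta t\sum_ib_iz_i$. Therefore
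$$0\le V\Big(\beta t\sum_ib_iz_i\Big)\le v(t). \tag{8}$$

Next, choose a policy that plays $f_{i,j}(u)$ at every state $(h,u)$ of layer $j$, for $1\le j\le k$. Starting from $\beta tz_i$, each multiplication by its matrix $\gamma P_m$ moves the support back by one layer. After $k+1$ multiplications we obtain $\beta^{k+2}c_itz_0$. Therefore
$$v(\beta^{k+2}c_it)\le V(\beta tz_i). \tag{9}$$

Now let the $b_i$ be independent Bernoulli variables with mean $\tau$, and put
$$g(\tau)=\mathbb E\,V\Big(\beta t\sum_ib_iz_i\Big).$$
This is a polynomial in $\tau$ of degree at most $p$. By (8), it maps $[0,1]$ into $[0,v(t)]$. Since $V(0)=0$, we have $g'(0)=\sum_iV(\beta tz_i)$.

Markov's polynomial inequality states that $\max_{[0,1]}|q'|\le2p^2\max_{[0,1]}|q|$ when $\deg q\le p$. Applying it to $q=g-v(t)/2$ and using (9), we get
$$\sum_iv(\beta^{k+2}c_it)\le p^2v(t).$$
The polynomial $v$ has degree $d$ with $1\le d\le p$. Dividing by $v(t)$ and letting $t\to\infty$ gives $\sum_i(\beta^{k+2}c_i)^d\le p^2$. The claim follows because $0\le\beta^{k+2}c_i\le1$. ∎

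### C. Hardness Above the Threshold

We now show that hardness begins exactly where Proposition 1 stops. We reduce from the following result of Håstad [13], which uses a gadget from [14].

**Proposition 2** ([13], [14]). *Consider a list of equations $f(u_e)f(v_e)=b_e$, with $b_e\in\{\pm1\}$ and unknowns $f(u)\in\{\pm1\}$. For every $\delta>0$, it is NP-hard to distinguish lists in which some assignment satisfies a fraction at least $3/4-\delta$ from lists in which every assignment satisfies a fraction at most $11/16+\delta$.*

We turn such a list into an *equation stage*. Draw an equation $e$ uniformly, and then draw one of its two variables $u$ uniformly. The context is $u$. Action $1$ stands for the sign $a=+1$, and the other actions stand for $a=-1$. Given $(u,a)$, draw $e$ from its conditional law given $u$. The output is $(e,a)$ if $u=u_e$, and $(e,b_ea)$ if $u=v_e$. The reference distribution is uniform.

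Rules correspond to assignments. Under an assignment $f$, the output equation $e$ is uniform. The output sign equals $f(u_e)$ if $f$ satisfies $e$, and it is uniform otherwise. Thus the rules $f$ and $-f$ send one bit through an erasure channel. For $r>0$, define
$$\Phi_r(\phi)=(1-\phi+\phi2^r)^{1/r},$$
which is increasing in $\phi\in[0,1]$.

**Lemma 3.** *Let $\phi$ be the largest fraction of equations that can be satisfied.*

1. *The equation stage has gain $\Phi_{1/(p-1)}(\phi)$.*
2. *For $k$ copies of this stage, some code has score at least $\Phi_{1/p}(\phi)^k/(3(k+1))^p$.*
3. *For every $p\ge2$, we have $\Phi_{1/p}(3/4)>\Phi_{1/(p-1)}(11/16)$.*

*Proof.* 1) On the two outputs belonging to an equation, the density $\mu_f/\nu$ takes the values $2,0$ if the equation is satisfied and $1,1$ otherwise. Substituting in the definition of the gain proves the claim.

2) Fix an optimal assignment $f$, and put $q_d=\binom kd\phi^d(1-\phi)^{k-d}$. By the binomial theorem, some $d\in\{0,\dots,k\}$ satisfies
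$$q_d2^{d/p}\ge\frac{(1-\phi+\phi2^{1/p})^k}{k+1}.$$
Draw $M=2^d$ independent uniform words $\omega_1,\dots,\omega_M\in\{\pm1\}^k$, and use the rules $f_{i,j}=\omega_i(j)f$.

Call position $j$ of an output sequence *readable* if $f$ satisfies its equation $e_j$. Let $B_i$ consist of the sequences with exactly $d$ readable positions for which $i$ is the only index such that the sign at every readable position $j$ equals $\omega_i(j)f(u_{e_j})$. These sets are disjoint.

Under the rules of index $i$, there are exactly $d$ readable positions with probability $q_d$, and word $i$ always matches them. Each other word matches independently with probability $2^{-d}$. Hence
$$\mathbb E\,c_i=q_d(1-1/M)^{M-1}\ge q_d/3,$$
where the power is $1$ if $M=1$. For some choice of words, the average of the $c_i$ is therefore at least $q_d/3$. By convexity, the score is at least $2^d(q_d/3)^p$, as required.

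3) Fix $\phi$ and put $\psi(r)=\log(1-\phi+\phi2^r)$. Then $\psi(0)=0$. Also $\psi''\le(\log2)^2/4$, since $\psi''$ is the variance of a variable with values in $\{0,\log2\}$. Thus
$$\partial_r\log\Phi_r=\frac1{r^2}\int_0^rt\psi''(t)\,dt\le\frac{(\log2)^2}8.$$
Since $1/(p-1)-1/p\le1/2$, changing $r$ from $1/(p-1)$ to $1/p$ lowers $\log\Phi_r$ by at most $(\log2)^2/16$.

On the other hand, for $0<r\le1/2$,
$$\partial_\phi\log\Phi_r=\frac{2^r-1}{r(1-\phi+\phi2^r)}\ge\frac{1-2^{-r}}r\ge2-\sqrt2.$$
So changing $\phi$ from $11/16$ to $3/4$ raises $\log\Phi_{1/p}$ by at least $(2-\sqrt2)/16$. Finally, $2-\sqrt2>1/2>(\log2)^2$. ∎

We can now state the first main result.

**Theorem 1.** *Fix $l\ge2$, an even $p\ge2$, and $\gamma\in(0,1)$ with $l\gamma^p>1$. For kernels with $l$ actions, it is NP-hard to distinguish between the following cases:*

*(i) there is no CLF of degree at most $p$;*

*(ii) there is a CLF that is a sum of $p$-th powers of linear forms.*

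*In particular, feasibility of the SDP (3) is coNP-hard for every fixed $\gamma\in(1/\sqrt l,1)$. In addition, feasibility of the SDP (4) is coNP-hard for every $l\ge2$.*

*Proof.* By Lemma 3(3), we can fix $\delta>0$ such that
$$\Phi_+:=\Phi_{1/p}(3/4-\delta)>\Phi_-:=\Phi_{1/(p-1)}(11/16+\delta).$$
Fix $k_1$ so large that
$$Y:=\frac{\Phi_+^{k_1}}{p^2(3(k_1+1))^p}>Z:=\Phi_-^{k_1}.$$

Given a list from Proposition 2, use $k_1$ equation stages followed by $k_2$ *noiseless stages*, and put $k=k_1+k_2$. A noiseless stage has one context, outputs the chosen action, and has the uniform reference distribution. Its gain is $l$. Appending it also multiplies the score of a code by $l$, since each $B_i$ can be replaced by the $l$ sets $B_i\times\{a\}$.

We choose $k_2$ and a rational $\theta\in(0,1)$ such that
$$Z<(\gamma\theta)^{-p(k+2)}\,l^{-k_2}<Y. \tag{10}$$
At $\theta=1$, the middle expression equals $\gamma^{-p(k_1+2)}(l\gamma^p)^{-k_2}$. Because $l\gamma^p>1$, this is less than $Z$ for large $k_2$. The expression is continuous in $\theta$ and tends to infinity as $\theta\to0$, so (10) can be met. All these constants depend only on $(l,p,\gamma)$, and the reduction takes polynomial time.

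If $\phi\ge3/4-\delta$, Lemma 3(2) gives a code with score at least $p^2Yl^{k_2}$. By (10), this exceeds $p^2(\gamma\theta)^{-p(k+2)}$, and Lemma 2 gives case (i).

If $\phi\le11/16+\delta$, the product of the gains is at most $Zl^{k_2}$. By (10), this is less than $(\gamma\theta)^{-p(k+2)}$, and Lemma 1 gives case (ii).

Finally, (4) asks for a positive definite quadratic form satisfying (5) with $\gamma=1$. Both lemmas allow this value, so the same reduction with $p=2$ and $\gamma=1$ proves the last claim. ∎

Condition (3) involves all policies, whereas $T$ uses only the greedy ones. The hardness does not come from this difference.

**Corollary 1.** *Fix $l\ge2$ and $\gamma\in(0,1)$. If $\gamma<1/\sqrt l$, the Bellman operator $T$ is always a contraction in some inner-product norm. If $\gamma>1/\sqrt l$, deciding whether such a norm exists is coNP-hard, even with zero rewards.*

*Proof.* In any norm, the Lipschitz constant of $T$ is at most $\max_m\|A_m\|$. So the first claim follows from Proposition 1.

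For the second, modify the kernel of Theorem 1 with $p=2$. For each pair $(s,a)$ with $s\ne\bot$, add a state $\bot_{s,a}$ that leads to $\bot$ under every action. Redirect the transition from $(s,a)$ to $\bot$ into $\bot_{s,a}$.

Lemma 2 is unaffected, since all vectors in its proof vanish on $\bot$ and on the new states. To extend Lemma 1, let $z$ collect the new coordinates minus $x(\bot)$. The dynamics are now
$$(y,z,x(\bot))\mapsto\gamma\,(Q_my+D_mz,\ 0,\ x(\bot))$$
for some matrices $D_m$. The quadratic form in $y$ from Lemma 1 is strictly contracted by each of the finitely many matrices $\gamma Q_m$. Adding a large multiple of $\|z\|_2^2$ to $V$ therefore gives a CLF. So the reduction remains valid for (3).

Given a policy $m$, let $J$ be a large constant on the states $\bot_{s,m(s)}$ and zero elsewhere. Near $J$, the unique greedy action at each state $s$ of the layers is $m(s)$. At the other states, all actions have the same transitions. Thus $T$ has linear part $A_m$ on an open set. Its Lipschitz constant is therefore exactly $\max_m\|A_m\|$, and it contracts in the norm $\sqrt{x^{\mathsf T}Gx}$ if and only if $G$ solves (3). ∎

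### D. Hardness of Approximating the Best Rate

Theorem 1 leaves room for an efficient test that is only slightly conservative. We now show that the factor $\sqrt l$ in Proposition 1 has the best exponent that any efficient method can achieve, unless P = NP. We need two known results.

A *unique game* with $L$ labels is an explicitly given distribution on triples $(v,w,\pi)$. Here $v$ and $w$ lie in disjoint vertex sets, and $\pi$ is a permutation of $\{1,\dots,L\}$. Its value is the maximum of $\Pr[\pi(\sigma(v))=\sigma(w)]$ over labelings $\sigma$. We discard vertices of probability zero. The following is a standard consequence of the 2-to-2 games theorem, whose proof was completed in [15]. It does not assume the unique games conjecture.

**Proposition 3** ([15]). *For every $\eta\in(0,1/3)$, there is $L$ such that it is NP-hard to distinguish unique games with $L$ labels and value at least $1/3$ from those with value at most $\eta$.*

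Give $\mathbb Z_l^L$ the uniform measure. A *$\rho$-noisy copy* of a point keeps each coordinate with probability $\rho$ and otherwise resamples it uniformly, independently across coordinates. Let $N_\rho g(y)$ be the mean of $g$ at a $\rho$-noisy copy of $y$. These operators are self-adjoint, and $N_\rho N_{\rho'}=N_{\rho\rho'}$.

The influence $\mathrm{Inf}_i(g)=\mathbb E[\mathrm{Var}_{y(i)}\,g]$ is a convex function of $g$. If $0\le g\le1$, the orthogonal decomposition $g=\sum_Sg_S$ [16, Chapter 8] gives
$$\sum_i\mathrm{Inf}_i(N_{1/2}g)=\sum_S|S|\,4^{-|S|}\,\mathbb E g_S^2\le1. \tag{11}$$

**Proposition 4** ([17]). *For $l\ge2$, $r\in(0,1)$ and $\delta>0$, there is $\tau\in(0,1)$ with the following property. For every $L$, if $g:\mathbb Z_l^L\to[0,1]$ has all influences at most $\tau$, then*
$$\mathbb E[g\,N_rg]\le(\mathbb Eg)^{2/(1+r)}+\delta.$$

This is the Majority Is Stablest theorem for a general finite alphabet. Its usual form has, as the first term on the right, the noise stability of a Gaussian half-space of measure $\mathbb Eg$. That quantity is at most $(\mathbb Eg)^{2/(1+r)}$ by Gaussian hypercontractivity [16].

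The next stage adapts the long-code reduction of Khot, Kindler, Mossel and O'Donnell [18], and we follow their method of decoding influential coordinates.

Identify the actions with $\mathbb Z_l$, and fix a rational $\rho\in(0,1/2)$. A context is a pair $(v,x)$, where $v$ has its marginal law in the game and $x$ is independent and uniform on $\{x\in\mathbb Z_l^L:x(1)=0\}$. Given $(v,x)$ and an action $a$, draw $(w,\pi)$ conditionally on $v$. Output $(w,y)$, where $y\circ\pi$ is a $\rho$-noisy copy of $x+a\mathbf 1$. The reference distribution is the marginal law of $w$ times the uniform law of $y$. We call this the *game stage*.

**Lemma 4.** *There is $\eta\in(0,1/3)$, depending only on $l$ and $\rho$, for which the following statements hold.*

1. *If the game has value at least $1/3$, there are rules $f_i$ and disjoint output sets $B_i$, for $i\in\mathbb Z_l$, with $\mu_{f_i}(B_i)\ge\rho/3$.*
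2. *If the game has value at most $\eta$, the gain for $p=2$ is at most $3l^{8\rho^2}$.*

*Proof.* 1) Let $\sigma$ be an optimal labeling. Take
$$f_i(v,x)=i-x(\sigma(v)),\qquad B_i=\{(w,y):y(\sigma(w))=i\}.$$
Under $f_i$, the output lies in $B_i$ whenever the drawn constraint is satisfied and coordinate $\sigma(v)$ is kept. This has probability at least $\rho/3$.

2) Take $\tau$ from Proposition 4 with $r=4\rho^2$ and $\delta=l^{-2}$. Set $\eta=\tau^2/(4l^2)$.

Fix a rule $f$. Let $g_v$ be the indicator of the set $\{x+f(v,x)\mathbf 1:x(1)=0\}$. This set contains one point from each coset of $\mathbb Z_l\mathbf 1$, so $\mathbb Eg_v=1/l$. Define
$$g_w(y)=\mathbb E[g_v(y\circ\pi)\mid w],\qquad h_w=N_{1/2}g_w.$$
Then $0\le h_w\le1$ and $\mathbb Eh_w=1/l$. The density $\mu_f/\nu$ at $(w,y)$ equals $l\,N_\rho g_w(y)$. Since $N_\rho=N_{2\rho}N_{1/2}$, we obtain
$$\sum_o\frac{\mu_f(o)^2}{\nu(o)}=l^2\,\mathbb E_w\,\mathbb E[h_w\,N_{4\rho^2}h_w]. \tag{12}$$

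Call $w$ *bad* if some coordinate has influence greater than $\tau$ on $h_w$, and label each bad $w$ with such a coordinate $\sigma(w)$. By (11), the set
$$I_v=\{i:\mathrm{Inf}_i(N_{1/2}g_v)\ge\tau/2\}$$
has at most $2/\tau$ elements. For bad $w$, convexity gives
$$\mathbb E\big[\mathrm{Inf}_{\pi^{-1}(\sigma(w))}(N_{1/2}g_v)\mid w\big]>\tau.$$
Influences are at most $1$, so $\pi^{-1}(\sigma(w))\in I_v$ with conditional probability at least $\tau/2$.

Label each $v$ uniformly from $I_v$ when this set is nonempty, and label the remaining vertices arbitrarily. The expected value of this labeling is at least $\Pr[w\text{ bad}]\,\tau^2/4$. Hence $\Pr[w\text{ bad}]\le4\eta/\tau^2=l^{-2}$.

Bad vertices therefore contribute at most $1$ to (12). By Proposition 4, the others contribute at most
$$l^{2-2/(1+4\rho^2)}+1\le l^{8\rho^2}+1.$$
The total is at most $3l^{8\rho^2}$. ∎

Combining Lemma 4 with the layered MDP gives the second main result.

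**Theorem 2.** *For every $\epsilon\in(0,1/2)$ and every sufficiently large fixed $l$, it is NP-hard to distinguish between the following cases for kernels with $l$ actions:*

*(i) for every even $p\ge2$ and every $\gamma$ with $l^{-1/p+\epsilon}\le\gamma<1$, there is no CLF of degree at most $p$;*

*(ii) the SDP (4) is feasible, so one quadratic function certifies the rate $\gamma$ for all $\gamma\in(0,1)$.*

*In particular, it is NP-hard to distinguish $\kappa(P)\ge l^{1/2-\epsilon}$ from $\kappa(P)=1$.*

*Proof.* Fix a rational $\rho\in(0,1/2)$ with $8\rho^2\le\epsilon/4$, and put $k=\lceil5/\epsilon\rceil$. Let $l$ be so large that
$$l^{\epsilon/4}\ge3,\qquad \rho/3\ge l^{-\epsilon/3},\qquad l\ge\epsilon^{-2}.$$
Choose a rational $\theta\in[l^{-\epsilon/3},l^{-\epsilon/4}]$. Take $\eta$ from Lemma 4 and a game from Proposition 3, and build the layered MDP from $k$ copies of the game stage. Since $l$, $L$ and $k$ are constants, this takes polynomial time.

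Suppose that the game has value at most $\eta$. For $p=2$, we have $\theta^2\Gamma\le3l^{-\epsilon/4}\le1$, and so $\theta^{2(k+2)}\Gamma^k<1$. Lemma 1 with $\gamma=1$ gives case (ii).

Suppose that the game has value at least $1/3$. Products of the sets in Lemma 4(1) form a code with $l^k$ sets, each with $c_i\ge(\rho/3)^k\ge l^{-\epsilon k/3}$. Let $p$ and $\gamma$ be as in (i). Then $p<1/\epsilon$ and $(\gamma\theta)^p\ge l^{-1+2p\epsilon/3}$. Consequently,
$$(\gamma\theta)^{p(k+2)}\sum_ic_i^p\ \ge\ l^{(k+2)(-1+2p\epsilon/3)+k-p\epsilon k/3}\ \ge\ l^{-2+p\epsilon k/3}\ \ge\ l\ >\ p^2.$$
Lemma 2 gives case (i).

In case (i), taking $p=2$ and $\gamma=l^{-1/2+\epsilon}$ shows that $\kappa(P)\ge l^{1/2-\epsilon}$. In case (ii), $\kappa(P)=1$. ∎

Theorem 2 also shows that raising the degree does not restore tractability. Fix any $\gamma\in(0,1)$ and any even $p$, choose $\epsilon<1/p$, and take $l$ large. Consider a polynomial-time test that accepts a kernel only if a CLF of degree at most $p$ exists. Unless P = NP, this test must reject some kernels for which a quadratic function certifies the exact rate $\gamma$.

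## IV. Conclusion and Future Work

The convex programs for VI differ sharply in cost. The LPs reduce to polynomial size. Lyapunov functions of degree $p$ exist in closed form when $l\gamma^p<1$, and their existence is coNP-hard to decide when $l\gamma^p>1$. For quadratic functions, the exponent in the elementary approximation factor $\sqrt l$ cannot be improved unless P = NP.

We have not determined the complexity on the boundary $l\gamma^p=1$, or the best approximation factor for a small number of actions. It would also be useful to identify structured classes of MDPs for which the SDP remains tractable above the threshold.
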